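# Early Stopping of a Relaxation Method Can Beat the Total Variation Minimizer by a Power of the Image Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation scheme of Jia, Zhao and Zhao computes the minimizer of the anisotropic total variation model. We ask whether an unfinished run can denoise substantially better than its limit. We consider bounded $N\times N$ images with Gaussian noise of fixed variance, and a fixed relaxation parameter $0<t\le1$ and step size $0<\tau<(2-t)/4$.

If the image has a smooth patch on which both partial derivatives are nonzero, then with high probability the exact minimizer has mean squared error at least $c/(N\log N)$ for all values of the regularization parameter. For images that are smooth on finitely many axis-parallel rectangles, a suitably stopped iterate has expected error $N^{-6/5}$, up to a logarithmic factor. No deterministic choice of the parameter and the stopping index improves this exponent uniformly over that class. For a class of images with curved edges, a stopped iterate has expected error $O(N^{-1}\log N)$ overall and $O(N^{-4/3})$ on each fixed smooth patch.

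**Key words and phrases:** image denoising, total variation, relaxation methods, early stopping, staircase effect.

**AMS Mathematics Subject Classification:** 94A08, 62G08, 65K10.

## §1. Introduction

Let $\Omega:=\{1,\dots,N\}^2$. An **image** is a real function on $\Omega$. A **link** is a pair $\ell=(x,x')$ of pixels with $x'-x=(1,0)$ or $(0,1)$, and a **field** is a real function on the links. For an image $u$, put $\nabla u(\ell):=u(x')-u(x)$. Norms and inner products are unnormalized sums, and $\|\cdot\|$ means $\|\cdot\|_2$. The adjoint of $\nabla$ is denoted by $\nabla^\top$, and $\|\nabla\|^2\le8$. For a closed square $S\subset(0,1)^2$ we write $\|u\|_S^2:=\sum_{x/N\in S}u(x)^2$.

We observe $f=g+\xi$, where $g$ is the clean image and the values of $\xi$ are independent centered Gaussian variables of fixed variance. We choose units so that this variance is $1$. The mean squared error of an estimate $u$ is $\|u-g\|^2/N^2$. The anisotropic form of the model of Rudin, Osher and Fatemi [16] estimates $g$ by

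$$u_r^*:=\arg\min_u\Big[r\|\nabla u\|_1+\frac12\|u-f\|^2\Big],\qquad r>0. \tag{1.1}$$

Let $cut(\cdot,r)$ denote componentwise projection onto $[-r,r]$. Jia, Zhao and Zhao [10] solve (1.1) by the following scheme. Set $q^0:=0$ and, for $k=0,1,\dots$, let

$$u^k:=f-\nabla^\top q^k,\qquad q^{k+1}:=(1-t)q^k+t\,cut(q^k+\tau\nabla u^k,r). \tag{1.2}$$

In their notation $r=1/\mu$, $\tau=\lambda/\mu$ and $q^k=\tau b^k$, and our $u^k$ is their $u^{k+1}$. The case $t=1$ is Chambolle's projected gradient method [3]. Throughout this paper we fix

$$0<t\le1,\qquad 0<\tau<(2-t)/4,\qquad \gamma:=t\tau<1/4. \tag{1.3}$$

Under these conditions $u^k\to u_r^*$, by [10, Theorem 1].

Tables 1–4 of [10] have a curious feature. In every entry, a few steps of (1.2) give a higher peak signal-to-noise ratio (PSNR) than a longer run of the split Bregman method [7], with the same optimally chosen $\mu$. Both algorithms aim at the same minimizer, so the difference must come from stopping them. This suggests a question: *can an iterate of (1.2) be better than the best of all the minimizers $u_r^*$ by an unbounded margin?*

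Much is known about the minimizer. Hütter and Rigollet [8] proved that its mean squared error is $O(N^{-1})$, up to logarithmic factors, when $\|\nabla g\|_1=O(N)$. Sadhanala, Wang and Tibshirani [17] showed that this order is minimax on that class. For images that are constant on axis-parallel rectangles, Chatterjee and Goswami [4] obtained the order $N^{-3/2}$ for the constrained model, and Zhang [19] has obtained matching upper and lower bounds, up to logarithms, for the penalized one. The staircase effect has been studied qualitatively, for instance in [13] and [9]. A minimax bound, however, does not give a lower bound at a given smooth image.

Early stopping is also a well-known form of regularization; see [15] for kernel regression and [11], [12] for convex regularizers. In those works stopping takes the place of a penalty parameter. In (1.2) both are present, and we show that together they can achieve what neither achieves alone. We are not aware of an earlier result of this kind for the total variation model.

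Suppose that $g$ is bounded and has a smooth patch on which both partial derivatives are nonzero. We prove that, with high probability, every $u_r^*$ has mean squared error at least $c/(N\log N)$ on that patch. If $g$ is smooth on finitely many axis-parallel rectangles, a stopped iterate has expected error $O(N^{-6/5}\log^4N)$ on the whole image. For images with both properties, stopping therefore gains at least $(2-o(1))\log_{10}N$ dB, with probability tending to $1$. For curved edges we prove a gain by a power of $N$ on the smooth patches, while the overall error remains $O(N^{-1}\log N)$.

The paper is organized as follows. In §2 we bound the distance from $u^k$ to the clean image. In §3 we apply this bound to piecewise smooth images. In §4 we prove the lower bound for $u_r^*$. In §5 we show that the exponent $6/5$ is sharp in the worst case over the rectangular class. Some remaining questions are collected in §6.

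The letters $c,C$ denote positive constants independent of $N$, $r$ and $k$. They may depend on $t$, $\tau$ and the fixed data of the statement being proved. We write $\asymp$ for equality up to such constants, and we always assume that $N$ is sufficiently large.

## §2. Error Estimates for the Relaxation Scheme

The usual analysis of the projected gradient method compares $q^k$ with a fixed field (see [1]). On a smooth part of the image, however, $q^k$ keeps drifting in the direction of $\nabla g$ while $u^k$ hardly changes. We therefore compare it with a moving field $a+sw$. Put

$$\kappa:=1-4\gamma,\qquad k_0:=\max\{1/t,1/\kappa^2\}.$$

**Lemma 1.** *Let $k\ge1$ and $T:=\gamma(k+k_0)$. Let $\Gamma$ be a set of links. Suppose that the fields $a,w$ satisfy $w=0$ on $\Gamma$ and $\|a+sw\|_\infty\le r$ for $0\le s\le2T$. Then, for every $g$ and $\xi$,*

$$
\begin{aligned}
\|u^k-g\|^2\le C\Big[&\|\xi-\nabla^\top a\|^2+T^2\|\nabla^\top w\|^2+T\sum_{\ell\notin\Gamma}(\nabla g-w)^2\\
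&+\sum_{\ell\in\Gamma}\big(r|\nabla g|-a\nabla g\big)+\frac{\|a\|^2+\|\xi\|^2+r\|\nabla g\|_1}{T}\Big].
\end{aligned}
$$

**Proof.** Fix $0\le j<k$, and define $d$ and $n$ by

$$d:=q^{j+1}-q^j=\gamma(\nabla u^j-n).$$

The projection in (1.2) gives $\langle n,q^j+d/t-z\rangle\ge0$ whenever $\|z\|_\infty\le r$. Since $t\le1$, we have $\|q^j\|_\infty\le r$, and the choice $z=q^j$ gives $\langle n,d\rangle\ge0$. Hence

$$\langle n,q^j+md-z\rangle\ge0\qquad\text{for } m\ge1/t,\ \|z\|_\infty\le r. \tag{2.1}$$

Put $\rho:=\nabla g-w$, $y:=\nabla^\top w$, and

$$e^j:=u^j-g,\qquad p^j:=q^j-a-\gamma jw,\qquad H_j:=\tfrac12\|e^j\|^2-\langle\rho,p^j\rangle .$$

Then $\delta:=p^{j+1}-p^j=d-\gamma w=\gamma(\nabla e^j+\rho-n)$ and $e^{j+1}=e^j-\nabla^\top d$. Expanding the squares, we obtain

$$H_{j+1}-H_j=-\frac{\|\delta\|^2}{\gamma}-\langle n,\delta\rangle-\gamma\langle e^j,y\rangle+\frac12\|\nabla^\top d\|^2,$$

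$$\frac{\|p^{j+1}\|^2-\|p^j\|^2}{2\gamma}=\langle\nabla e^j+\rho-n,p^j\rangle+\frac{\|\delta\|^2}{2\gamma}.$$

Let $V_j:=(j+k_0)H_j+\|p^j\|^2/(2\gamma)$, $m:=j+1+k_0$, and $z:=a+\gamma(j+m)w$. By hypothesis $\|z\|_\infty\le r$. Moreover, $p^j+m\delta=q^j+md-z$ and $\nabla^\top p^j-m\gamma y=\xi-\nabla^\top z-e^j$. Therefore

$$
\begin{aligned}
V_{j+1}-V_j={}&-\tfrac12\|e^j\|^2+\langle e^j,\xi-\nabla^\top z\rangle-\langle n,q^j+md-z\rangle\\
&+\frac m2\|\nabla^\top d\|^2-\Big(m-\frac12\Big)\frac{\|\delta\|^2}{\gamma}.
\end{aligned}
$$

Since $d=\delta+\gamma w$ and $4=(1-\kappa)/\gamma$, Young's inequality gives

$$\tfrac12\|\nabla^\top d\|^2\le(1-\kappa^2)\|\delta\|^2/\gamma+\gamma^2\|y\|^2/\kappa .$$

Using (2.1), $m\kappa^2\ge1$ and $m\gamma\le T$, we arrive at

$$V_{j+1}-V_j\le\tfrac12\|\xi-\nabla^\top z\|^2+\gamma T\|y\|^2/\kappa . \tag{2.2}$$

The right side is at most $C(\|\xi-\nabla^\top a\|^2+T^2\|y\|^2)$. Summing over $j$ and dividing by $k+k_0$ yields

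$$\frac12\|e^k\|^2\le\langle\rho,p^k\rangle-\frac{\|p^k\|^2}{2T}+\frac{\gamma V_0}{T}+C\big(\|\xi-\nabla^\top a\|^2+T^2\|y\|^2\big).$$

On $\Gamma$ we have $\rho p^k=(q^k-a)\nabla g\le r|\nabla g|-a\nabla g$. Off $\Gamma$ we have $\rho p^k-(p^k)^2/(2T)\le T\rho^2/2$. Finally,

$$V_0=k_0\big(\tfrac12\|\xi\|^2+\langle\rho,a\rangle\big)+\frac{\|a\|^2}{2\gamma}\le C\Big(\|\xi\|^2+\|a\|^2+r\|\nabla g\|_1+\sum_{\ell\notin\Gamma}\rho^2\Big).$$

Since $T\ge\gamma$, the lemma follows. □

We record a by-product. Let $q^*$ minimize $F(q):=\frac12\|f-\nabla^\top q\|^2$ subject to $\|q\|_\infty\le r$. By duality, $u_r^*=f-\nabla^\top q^*$. Put $D_j:=F(q^j)-F(q^*)$. Inequality (2.2) holds for any starting field bounded by $r$. Applying it from $q^i$, with $g=0$, $\xi=f$, $w=0$ and $a=q^*$, we get

$$jD_{i+j}\le k_0D_i+\frac{\|q^i-q^*\|^2}{2\gamma}. \tag{2.3}$$

The optimality of $q^*$ also gives $\|u^j-u_r^*\|^2\le2D_j$.

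The next lemma shows that $k$ steps carry information over a distance of about $\sqrt k$. It uses exponential weights, as in the Davies–Gaffney estimate for heat kernels [6]. Given a positive weight $\omega$ on $\Omega$, assign to each link the smaller of its two endpoint weights, and write $\|v\|_\omega^2:=\sum\omega v^2$.

**Lemma 2.** *Let $k\ge1$ and $\|\nabla\log\omega\|_\infty\le k^{-1/2}$. Let $\tilde q^k,\tilde u^k$ be produced by (1.2) from data $\tilde f$, with the same $r$. Then*

$$\|q^k-\tilde q^k\|_\omega^2+\|u^k-\tilde u^k\|_\omega^2\le Ck\|f-\tilde f\|_\omega^2 .$$

**Proof.** Put $\zeta:=f-\tilde f$, $\pi^j:=q^j-\tilde q^j$ and $v:=u^j-\tilde u^j=\zeta-\nabla^\top\pi^j$. Write $\pi^{j+1}=\pi^j+t\delta$. Since $cut$ is monotone and $1$-Lipschitz, $(\pi^j+\delta)(\tau\nabla v-\delta)\ge0$ on every link. With $\theta:=4\tau/(2-t)<1$, this gives

$$(\pi^{j+1})^2-(\pi^j)^2\le2\gamma\pi^j\nabla v+2\gamma\delta\nabla v-t(2-t)\delta^2\le2\gamma\pi^j\nabla v+\frac{\gamma\theta}4(\nabla v)^2 .$$

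We have $\|\nabla v\|_\omega^2\le8\|v\|_\omega^2$. Also, $\sum\omega\pi^j\nabla v$ differs from $\langle\pi^j,\nabla(\omega v)\rangle=\langle\zeta-v,\omega v\rangle$ by at most $Ck^{-1/2}\|\pi^j\|_\omega\|v\|_\omega$. Hence

$$
\begin{aligned}
\|\pi^{j+1}\|_\omega^2-\|\pi^j\|_\omega^2&\le2\gamma\big(\|\zeta\|_\omega+Ck^{-1/2}\|\pi^j\|_\omega\big)\|v\|_\omega-2\gamma(1-\theta)\|v\|_\omega^2\\
&\le C\|\zeta\|_\omega^2+Ck^{-1}\|\pi^j\|_\omega^2 .
\end{aligned}
$$

Iterating from $\pi^0=0$ bounds $\pi^k$. The bound for $u^k-\tilde u^k=\zeta-\nabla^\top\pi^k$ follows. □

We also need the scheme without cutting. Put

$$L:=\nabla^\top\nabla,\qquad A:=\mathrm{Id}-\gamma L,\qquad Q_j:=\gamma\nabla\sum_{0\le i<j}A^i,$$

so that $\nabla^\top Q_j=\mathrm{Id}-A^j$. If $q^j=Q_jf$, the argument of $cut$ in (1.2) equals $Q_jf+(Q_{j+1}f-Q_jf)/t$. By induction,

$$\max_{j\le k}\|Q_jf\|_\infty\le tr/2\quad\Longrightarrow\quad u^k=A^kf. \tag{2.4}$$

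Since $\gamma\le1/4$, each value of $\nabla Av$ is a combination of values of $\nabla v$ on parallel links, with nonnegative coefficients of sum at most $1$. Hence

$$\|Q_jv\|_\infty\le\gamma j\|\nabla v\|_\infty . \tag{2.5}$$

The operator $L$ has the orthonormal cosine eigenbasis $\varphi_\nu$, $\nu\in\{0,\dots,N-1\}^2$, with

$$\lambda_\nu=4\sin^2\frac{\pi\nu_1}{2N}+4\sin^2\frac{\pi\nu_2}{2N}\asymp\frac{|\nu|^2}{N^2},\qquad\|\nabla\varphi_\nu\|_\infty\le\frac{2\sqrt{\lambda_\nu}}N .$$

Because $8\gamma<2$, we have $|1-\gamma\lambda_\nu|\le e^{-c\lambda_\nu}$. Thus $Q_\infty:=\lim Q_j$ exists, and $\nabla^\top Q_\infty\xi=\xi-\bar\xi$, where $\bar\xi$ is the mean value of $\xi$. For $\nu\ne0$ and $j\le\infty$,

$$\|Q_j\varphi_\nu\|_\infty\le2\|\nabla\varphi_\nu\|_\infty/\lambda_\nu\le C/|\nu|. \tag{2.6}$$

For $j=\infty$, the variance bound in the next proof is [8, Proposition 4].

**Lemma 3.** *For $k\ge1$ we have $\mathbb E\|A^k\xi\|^2\le C(1+N^2/k)$ and $\mathbb E\|Q_k\xi\|^2\le CN^2\log N$. If $\Lambda:=C_0\log N$ with $C_0$ large enough, the event*

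$$G:=\Big\{\sup_{j\le\infty}\|Q_j\xi\|_\infty\le\Lambda,\quad \|\xi\|_\infty\le\Lambda,\quad N|\bar\xi|\le\Lambda\Big\}$$

*has probability at least $1-N^{-10}$.*

**Proof.** The first expectation is at most $\sum_\nu e^{-ck|\nu|^2/N^2}$. By (2.6), each value of $Q_j\xi$ is a centered Gaussian variable of variance at most $C\sum_{\nu\ne0}|\nu|^{-2}\le C\log N$. This gives the second estimate. A union bound controls $\xi$, $N\bar\xi$, and $Q_j\xi$ for $j\le N^3$ and $j=\infty$. For the remaining $j$, use $\|Q_j-Q_\infty\|\le CNe^{-cN}$. □

Note that $\|u^k-g\|\le\|\xi\|+4rN$ always holds. When $r\le N$, an event of probability at most $N^{-10}$ therefore contributes $O(1)$ to $\mathbb E\|u^k-g\|^2$. We discard such events in §3.

## §3. Early Stopping for Piecewise Smooth Images

Removing a set $\Gamma$ of links cuts the rows and columns of $\Omega$ into **segments**. We write $g\in\mathcal P(M)$ if $\|g\|_\infty\le M$ and, for some $\Gamma$, the following conditions hold.

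(i) Within each segment, the first and second differences of $g$ are bounded in absolute value by $M/N$ and $M/N^2$, respectively.

(ii) For every $m\ge1$, at most $Mm$ segments have $m$ or fewer pixels.

For example, take finitely many disjoint compact convex bodies in $(0,1)^2$. Assign a function in $C^2([0,1]^2)$ to each body and to the background. The resulting sampled images lie in a fixed class $\mathcal P(M)$.

We write $g\in\mathcal B(M)$ if $\|g\|_\infty\le M$ and $\Omega$ can be partitioned into at most $M$ axis-parallel rectangles, with sides at least $N/M$, so that (i) holds for the set $\Gamma$ of links between different rectangles. Then $\mathcal B(M)\subset\mathcal P(2M^2)$.

Let $1\le h\le N$. On a segment with $m$ pixels, number the inner links $1,\dots,m-1$, and give the numbers $0$ and $m$ to its two ends. Each end is either a link of $\Gamma$ or lies on the boundary of $\Omega$. Define a field $\psi$, vanishing on $\Gamma$, by

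$$\psi(i):=\min\{1,\ i/h,\ (m-i)/h\}. \tag{3.1}$$

**Lemma 4.** *Let $g\in\mathcal P(M)$, $1\le h:=\sqrt k\le N/\log N$, and $r\ge\max\{1,8MT/N\}$, with $T$ as in Lemma 1. Suppose that $0\le b\le r/2$ and that a field $\eta$ satisfies $|\eta|\le b+r\psi/4$. Then*

$$\|u^k-g\|^2\le C\Big[\|\xi-\nabla^\top\eta\|^2+\frac{\|\eta\|^2+\|\xi\|^2}{h^2}+\frac{r^2N}h+bN\Big].$$

**Proof.** We interpolate the signs of the jumps, a device familiar from the analysis of exact minimizers [5], [14]. On a segment, let $s_0,s_m$ be the signs of $\nabla g$ at the two ends, taken to be $0$ on the boundary of $\Omega$. With $h':=\min\{h,m/2\}$, put

$$\beta(i):=s_0(1-i/h')_++s_m\big(1-(m-i)/h'\big)_+ .$$

Then $\beta=\operatorname{sign}\nabla g$ on $\Gamma$, and $|\beta|\le1-\psi$. Choose

$$a:=(r-b)\beta+\eta,\qquad w:=\psi\nabla g.$$

For $0\le s\le2T$ we have $|sw|\le r\psi/4$, so

$$|a+sw|\le(r-b)(1-\psi)+b+r\psi/2\le r.$$

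Thus Lemma 1 applies.

By (ii), there are at most $MN$ segments, and the $i$th shortest has at least $i/M$ pixels. Consequently,

$$\|\nabla^\top\beta\|^2\le C\sum_{\text{segments}}\frac1{h'}\le C\Big(\frac Nh+\log N\Big)\le\frac{CN}h .$$

There are at most $CNh$ links with $\psi<1$. Hence $\|\beta\|^2\le CNh$ and $\sum_{\ell\notin\Gamma}(\nabla g-w)^2\le Ch/N$. By (i),

$$|w(i+1)-w(i)|\le M/N^2+(M/N)|\psi(i+1)-\psi(i)|,$$

and so $\|\nabla^\top w\|^2\le C/(Nh)$. Finally, $\|\nabla g\|_1\le CN$, and $r|\nabla g|-a\nabla g\le2b|\nabla g|$ on $\Gamma$. Insert these estimates in Lemma 1, and use $T\asymp h^2$ and $h^3/N\le Cr^2N/h$. □

Our first theorem allows curved edges.

**Theorem 1.** *Let $g\in\mathcal P(M)$, $k=\lceil N^{4/3}\rceil$ and $r=N^{1/3}(\log N)^{1/2}$. Then*

$$N^{-2}\,\mathbb E\|u^k-g\|^2\le CN^{-1}\log N.$$

*Suppose also that $g(x)=\phi(x/N)$ for $x/N\in U$, where $U$ is a fixed open neighborhood of a closed square $S\subset(0,1)^2$ and $\phi\in C^2(U)$ is fixed. Then the same iterate satisfies*

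$$N^{-2}\,\mathbb E\|u^k-g\|_S^2\le CN^{-4/3}.$$

**Proof.** On $G$, apply Lemma 4 with $\eta=Q_k\xi$ and $b=\Lambda$. Then $\xi-\nabla^\top\eta=A^k\xi$. By Lemma 3, the first two terms of the bound have expectation $O(N^{2/3}\log N)$. The other two are $O(N\log N)$.

For the second assertion, choose a $C^2$ function with compact support in $(0,1)^2$ that agrees with $\phi$ near $S$. Let $\tilde g$ be its sampled image, and put $\tilde f:=\tilde g+\xi$. On $G$, (2.5) gives

$$\|Q_j\tilde f\|_\infty\le CN^{1/3}+\Lambda\le tr/2,\qquad j\le k.$$

Hence $\tilde u^k=A^k\tilde f$ by (2.4). We have

$$\|A^k\tilde g-\tilde g\|\le\gamma k\|L\tilde g\|\le CN^{1/3},\qquad\mathbb E\|A^k\xi\|^2\le CN^{2/3}.$$

It remains to compare $u^k$ with $\tilde u^k$. Apply Lemma 2 with $\omega(x)=\exp(-\operatorname{dist}(x,NS)/\sqrt k)$. The difference $f-\tilde f$ is bounded and vanishes within distance $cN$ of $NS$. Therefore

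$$\|u^k-\tilde u^k\|_S^2\le CkN^2\exp(-cN^{1/3})=o(1).\qquad\square$$

The order $N^{-4/3}$ is the minimax order for twice differentiable functions of two variables observed at $N^2$ points [18].

The term $bN$ in Lemma 4 prevents a global bound below $N^{-1}$. For axis-parallel edges we can take $b=0$, by cancelling the noise near an edge with a field that runs mainly along the edge.

**Theorem 2.** *Let $g\in\mathcal B(M)$, $k=\lceil N^{6/5}\rceil$ and $r=N^{1/5}\log^2N$. Then*

$$N^{-2}\,\mathbb E\|u^k-g\|^2\le CN^{-6/5}\log^4N.$$

**Proof.** Put $h:=\sqrt k\asymp N^{3/5}$ and $R:=N^{1/5}$. We construct $\eta$ separately on each rectangle and set $\eta=0$ on $\Gamma$.

*Step 1. A Haar basis.* Divide each side of the rectangle into intervals with lengths between $h$ and $3h$. Bisect these repeatedly, as evenly as possible, down to single pixels. Each interval $I$ that is bisected carries a Haar function, which has mean zero and norm one and is constant on the two parts. Together with the normalized indicators of the initial intervals, these functions form an orthonormal basis. We write $\phi_I$ for a basis function with support $I$. Then $\|\phi_I\|_\infty\le C|I|^{-1/2}$, and $\phi_I$ has mean zero if $|I|<h$.

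Regard $I$ as a real subinterval of $[0,m]$, and let $\psi_I$ be the maximum on $I$ of the function (3.1). By concavity,

$$\psi(i)\ge\psi_I\operatorname{dist}(i,\partial I)/|I|\qquad\text{on } I.$$

If $\phi_I$ has mean zero, its negative partial sums define a one-dimensional field $\Phi_I$, supported inside $I$, with $\nabla^\top\Phi_I=\phi_I$. It satisfies

$$|\Phi_I(i)|\le C|I|^{-1/2}\operatorname{dist}(i,\partial I)\le C|I|^{1/2}\frac{\psi(i)}{\psi_I},\qquad\|\Phi_I\|^2\le C|I|^2. \tag{3.2}$$

*Step 2. The field $\eta$.* Consider a product $\phi_I\otimes\phi_J$. Name the two directions so that $|I|\le|J|$, and put $\vartheta:=(|J|/|I|)^{1/2}$. We assign a field to this product in two cases.

(a) If $|I|<h$ and $\psi_I\ge1/(R\vartheta)$, we assign $\Phi_I\otimes\phi_J$.

(b) If $|J|<h$, $\psi_I<1/(R\vartheta)$ and $\psi_J\ge\vartheta/R$, we assign $\phi_I\otimes\Phi_J$.

In either case $\nabla^\top$ maps the field to $\phi_I\otimes\phi_J$, and by (3.2) the field is bounded by $CR\psi$. Let $\eta$ be the sum of the assigned fields, with coefficients $\langle\xi,\phi_I\otimes\phi_J\rangle$.

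These coefficients are independent standard Gaussian variables, and each link meets $O(\log^2N)$ of the fields. Thus $\eta(\ell)$ has variance at most $CR^2\psi(\ell)^2\log^2N$. It follows that $|\eta|\le r\psi/4$ everywhere, with probability at least $1-N^{-10}$.

*Step 3. Counting.* The expectation $\mathbb E\|\xi-\nabla^\top\eta\|^2$ equals the number of products with no assigned field. Sort the products into $O(\log^2N)$ groups, in each of which $|I|$ and $|J|$ vary by a factor of at most $2$. Intervals of comparable length have bounded overlap. So a group involves at most $CN/|I|$ intervals $I$, and for $s\le1$ at most $Csh/|I|$ of these have $\psi_I<s$. The same holds for $J$.

There are at most $CN^2/h^2$ products with $|I|\ge h$. Every other unassigned product has $\psi_I<1/(R\vartheta)$, which leaves at most $Ch/(R\vartheta|I|)$ choices of $I$ in a group. It also falls into one of the following cases.

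| Case | Choices of $J$ | Products in a group |
|---|---|---|
| $\lvert J\rvert\ge h$ | $CN/h$ | $CN/R$ |
| $\vartheta>R$ | $CN/\lvert J\rvert\le CN/\vartheta^2$ | $ChN/R^4$ |
| $\psi_J<\vartheta/R\le1$ | $Ch\vartheta/(R\lvert J\rvert)$ | $Ch^2/R^2$ |

All four bounds are $O(N^{4/5})$. Hence $\mathbb E\|\xi-\nabla^\top\eta\|^2\le CN^{4/5}\log^2N$.

In one group, the fields of type (a) contribute at most $CN^2|I|/|J|\le CN^2$ to $\mathbb E\|\eta\|^2$. Those of type (b) have $\vartheta\le R$, and they contribute at most

$$C\frac h{R\vartheta|I|}\cdot\frac N{|J|}\cdot|J|^2=\frac{ChN\vartheta}R\le CN^2.$$

Thus $\mathbb E\|\eta\|^2\le CN^2\log^2N$. Since $r^2N/h\le CN^{4/5}\log^4N$, Lemma 4 with $b=0$ completes the proof. □

The cutting is essential in both theorems. Let $N$ be even and let $g$ be the indicator of $\{x_1>N/2\}$. Its coefficient along $\varphi_{(n,0)}$ has size $\asymp N/n$ for odd $n$. For every $k\ge1$, the uncut iterate therefore satisfies

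$$\mathbb E\|A^kf-g\|^2\ge c\big(N\min\{\sqrt k,N\}+N^2/k\big)\ge cN^{4/3}.$$

This is a mean squared error of at least $cN^{-2/3}$.

## §4. A Lower Bound for the Total Variation Model

We now show that the stopping is essential as well. The bound below holds even if $r$ is chosen with knowledge of both $g$ and $\xi$.

**Theorem 3.** *Fix a closed square $S\subset(0,1)^2$ and a function $\phi\in C^1(S)$ such that $\partial_1\phi\,\partial_2\phi$ is not identically zero. Suppose that $\|g\|_\infty\le M$ and $g(x)=\phi(x/N)$ for $x/N\in S$. Then, with probability at least $1-2N^{-10}$,*

$$\inf_{r>0}N^{-2}\|u_r^*-g\|_S^2\ge\frac c{N\log N}.$$

**Proof.** Shrink $S$ and, if necessary, reverse the orientation of the links in one or both directions. We may then assume that

$$c/N\le\nabla g\le C/N\quad\text{on all links in } NS. \tag{4.1}$$

Let $S'$ and $S''$ be the concentric squares with one half and one quarter of the side of $S$. The minimizer $u=u_r^*$ is characterized by the existence of a field $q$ with

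$$u=f-\nabla^\top q,\qquad|q|\le r,\qquad q\nabla u=r|\nabla u|. \tag{4.2}$$

For definiteness, we take the $q$ of least norm.

Partial summation along the rows and then along the columns writes $g-\bar g$ as $\nabla^\top$ of a field bounded by $2MN$. On $G$, the image $u_r^*$ is therefore constant for $r\ge r_1:=2MN+\Lambda$, and then $\|u_r^*-g\|_S^2\ge cN^2$.

Fix $r\le r_1$, and put $e:=u-g$ and $\mathcal R^2:=\mathbb E\|e\|_S^2$. Steps 1–3 show that

$$\mathcal R^2\ge cN/\log N. \tag{4.3}$$

For this purpose we may assume $\mathcal R^2\le N$.

*Step 1. The field $q$ is close to $r$ on average.* We claim that

$$\mathbb E\sum_{\ell\subset NS'}(r-q)\le CN^2\Lambda. \tag{4.4}$$

This is clear if $r\le\Lambda$, and the complement of $G$ contributes $O(1)$. So let $r>\Lambda$ and work on $G$. Put $P:=r-q+Q_\infty\xi+\Lambda$. Then

$$0\le r-q\le P\le CN.$$

At interior pixels, $\nabla^\top(P-2\Lambda)=e-\bar\xi$. Since $|r-\Lambda+Q_\infty\xi|\le r$, (4.2) also gives $(P-2\Lambda)\nabla u\le0$.

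We now use a cutoff argument of Caccioppoli type. Choose an image $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le C/N$, equal to $1$ on $NS'$ and supported well inside $NS$. On each link, let $X$ and $\hat e$ be the averages of $\chi^2$ and $e$ over the two endpoints. Then

$$\nabla(\chi^2e)=X\nabla e+\hat e\nabla(\chi^2),\qquad|\nabla(\chi^2)|\le C\sqrt X/N.$$

Hence

$$
\begin{aligned}
\sum X(P-2\Lambda)\nabla g&\le-\sum X(P-2\Lambda)\nabla e\\
&=-\langle e-\bar\xi,\chi^2e\rangle+\sum(P-2\Lambda)\hat e\nabla(\chi^2)\\
&\le\Lambda^2+\frac CN\sum(P+2\Lambda)\sqrt X\,|\hat e| .
\end{aligned}
$$

By (4.1), the left side is at least $(c/N)\sum XP-CN\Lambda$. Apply Young's inequality to $\sqrt X|\hat e|$, absorb the resulting multiple of $\sum XP$, and use $P+2\Lambda\le CN$. This gives

$$\sum XP\le CN^2\Lambda+CN\|e\|_S^2,$$

and (4.4) follows.

*Step 2. Test functions elongated along the level lines.* Put $\epsilon:=c_1/\Lambda$ and $\delta:=(\epsilon/N)^{1/2}$. The small constant $c_1$ will be chosen at the end of Step 3, and the constants up to that point do not depend on it. On $\Omega\times\mathbb R$ use the metric

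$$d\big((x,s),(x',s')\big):=|s-s'|+\epsilon^2|x-x'|/N .$$

Let $z_1,\dots,z_m$ be a maximal $2\delta$-separated subset of the graph $\{(x,g(x)):x\in\Omega\cap NS''\}$.

A ball about $z_i$ with radius between $\delta/2$ and $2\delta$ has spatial extent $O(\delta N/\epsilon^2)=o(N)$, so it lies over the interior of $NS'$. It contains $\asymp(\delta N/\epsilon^2)(\delta N)=N/\epsilon$ points of the graph of $g$. Indeed, it meets at most $C\delta N/\epsilon^2$ rows, and by (4.1) it contains at most $C\delta N$ graph points in each. Conversely, in each row within distance $c\delta N/\epsilon^2$ of its center, it contains the $c\delta N$ graph points nearest to the place where $g$ crosses the level of $z_i$.

Covering and packing now give $m\asymp\epsilon N$. Put

$$\Psi_i(x,s):=\big(\delta-d((x,s),z_i)\big)_+,\qquad v_i(x):=\Psi_i(x,g(x)).$$

The images $v_i$ have disjoint supports, and $\|v_i\|^2\asymp\delta^2N/\epsilon=1$.

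*Step 3. The minimizer follows the noise along the $v_i$.* Define

$$Z_i:=\frac{\langle\xi,v_i\rangle}{\|v_i\|},\qquad\zeta:=2\sum_iZ_i\frac{v_i}{\|v_i\|}.$$

The reflected noise $\xi-\zeta$ has the same law as $\xi$. Let $u',q'$ be the solution of (4.2) for the data $f-\zeta$. Then $\nabla^\top(q-q')=\zeta-(u-u')$. By (4.2), on every link,

$$|q-q'||\nabla u|=(q-q')\nabla u\le(q-q')\nabla(u-u').$$

Since $\zeta$ is supported in $NS$, summation gives

$$\sum|q-q'||\nabla u|\le\langle\zeta-(u-u'),u-u'\rangle\le\|\zeta\|\,\|u-u'\|_S . \tag{4.5}$$

The function $\Psi:=\sum_i\operatorname{sign}(Z_i)\Psi_i$ is $1$-Lipschitz for $d$, because the centers are $2\delta$-separated. Put $v(x):=\Psi(x,u(x))$ and $v_0(x):=\Psi(x,g(x))$. Then $v$ and $\nabla v$ are supported in $NS'$, and

$$|\nabla v|\le|\nabla u|+\epsilon^2/N,\qquad\|v-v_0\|\le\|e\|_S,\qquad\|v\|\le\delta N\le C\sqrt m .$$

Take the inner product of $\nabla^\top(q-q')=\zeta-(u-u')$ with $v$, and use (4.5). We obtain

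$$\langle\zeta,v_0\rangle\le\|\zeta\|\|e\|_S+(\|\zeta\|+\|v\|)\|u-u'\|_S+\frac{\epsilon^2}N\sum_{\ell\subset NS'}\big[(r-q)+(r-q')\big].$$

The left side equals $2\sum|Z_i|\|v_i\|$, and $\mathbb E\|\zeta\|^2=4m$. Taking expectations and using (4.4), we find

$$cm\le C\sqrt m\,\mathcal R+C\epsilon^2N\Lambda\le C\sqrt m\,\mathcal R+Cc_1m .$$

For $c_1$ small enough this gives $\mathcal R^2\ge cm$, which proves (4.3).

*Step 4. All parameters at once.* The map $f\mapsto u_r^*$ is nonexpansive, so $Y:=\|u_r^*-g\|_S$ is a $1$-Lipschitz function of $\xi$. Such a function satisfies $\operatorname{Var}Y\le1$ and $\mathbb P(Y\le\mathbb EY-s)\le e^{-s^2/2}$ for $s\ge0$ (see [2]). By (4.3), $Y\ge c(N/\log N)^{1/2}$ except with probability $e^{-cN/\log N}$.

The subdifferential of $u\mapsto\|\nabla u\|_1$ is monotone, and its elements have norm at most $4N$. Hence $\|u_r^*-u_{r'}^*\|\le4N|r-r'|$. A union bound over a grid of spacing $1/N$ in $(0,r_1]$ completes the proof. □

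## §5. Sharpness of the Exponent

The ramps $g_\alpha(x):=\alpha(x_1+x_2)/N$, $0\le\alpha\le1$, belong to $\mathcal B(2)$. They already show that the exponent in Theorem 2 cannot be improved uniformly over this class.

**Theorem 4.** *Let $0<\varepsilon<1/10$, and let $N$ be sufficiently large. For every deterministic choice of $r>0$ and $k\ge1$ there is $\alpha\in[0,1]$ such that, for $g=g_\alpha$,*

$$N^{-2}\,\mathbb E\|u^k-g\|^2\ge cN^{-6/5-2\varepsilon}.$$

**Proof.** Put $K:=\min\{k,N^2\}$. We distinguish three cases.

*Case 1: $k\le N^{6/5}$.* Here too much noise remains, whatever $\alpha$ is. Let $W$ be the span of the $\varphi_\nu$ with $\lambda_\nu\le c_2N^{-6/5}$, so that $\dim W\ge cN^{4/5}$. Let $\zeta$ be twice the orthogonal projection of $\xi$ onto $W$. Then $\tilde f:=f-\zeta$ has the same law as $f$. Lemma 2 with $\omega=1$ gives, for $c_2$ small enough,

$$\langle u^k-\tilde u^k,\zeta\rangle=\|\zeta\|^2-\langle q^k-\tilde q^k,\nabla\zeta\rangle\ge\|\zeta\|^2-C\sqrt k\,\|\zeta\|\|\nabla\zeta\|\ge\tfrac12\|\zeta\|^2 .$$

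Hence $4\,\mathbb E\|u^k-g\|^2\ge\mathbb E\|u^k-\tilde u^k\|^2\ge\dim W$.

*Case 2: $k>N^{6/5}$ and $r\ge K^{1/4}N^{-1/10-\varepsilon}$.* Here a suitable ramp is biased near the boundary. Apart from the mean, the only nonzero coefficients of $g_\alpha$ belong to $\nu=(n,0)$ and $\nu=(0,n)$ with $n$ odd. Computing $\langle Lg_\alpha,\varphi_\nu\rangle$, we find

$$|\langle g_\alpha,\varphi_\nu\rangle|=\frac{2\sqrt2\,\alpha\cos(\pi n/2N)}{N\lambda_\nu}.$$

This is at most $C\alpha N/n^2$, and it is at least $c\alpha N/n^2$ for $n\le N/2$. By (2.6), $\|Q_jg_\alpha\|_\infty\le C\alpha N$ for all $j$. Together with (2.5), this gives $\|Q_jg_\alpha\|_\infty\le C\alpha K/N$ for $j\le k$.

Choose $\alpha:=\min\{1,c_3rN/K\}$ with $c_3$ small. Since $r\ge N^{1/10}$, (2.4) shows that $u^k=A^kf$ on $G$. The event $G$ is invariant under $\xi\mapsto-\xi$, so

$$\mathbb E\|u^k-g\|^2\ge\mathbb P(G)\,\|A^kg-g\|^2.$$

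For odd $n$ between $N/\sqrt K$ and $3N/\sqrt K$ we have $1-(1-\gamma\lambda_{(n,0)})^k\ge c$. Summing over these $n$ yields

$$\|A^kg-g\|^2\ge\frac{c\alpha^2K^{3/2}}N\ge c\min\Big\{\frac{K^{3/2}}N,\frac{r^2N}{\sqrt K}\Big\}\ge cN^{4/5-2\varepsilon}.$$

*Case 3: $k>N^{6/5}$ and $r<K^{1/4}N^{-1/10-\varepsilon}$.* Here the iterate is already too close to $u_r^*$. The assumptions imply

$$r\le N^{2/5},\qquad rN/k\le N^{-\varepsilon},\qquad r^{5/2}N^{3/2}/k\le N^{4/5}. \tag{5.1}$$

Take $\alpha=1$ and work on $G$. Since $\nabla g=1/N$, the function $F$ of §2 differs by a constant from

$$F_1(q):=\tfrac12\|\xi-\nabla^\top q\|^2+\frac1N\sum(r-q).$$

Consequently,

$$\|q^i-q^*\|^2\le2r\|q^i-q^*\|_1\le2rN\big(D_i+2F_1(q^*)\big).$$

We also have $\|q^i-q^*\|^2\le8r^2N^2$. With $B:=\min\{F_1(q^*),rN\}$, inequality (2.3) becomes

$$D_{i+j}\le\frac{C(1+rN)}jD_i+\frac{CrN}jB. \tag{5.2}$$

We claim that $B\le C(N\Lambda+r^{3/2}N^{1/2})$. This is clear if $r\le\Lambda$. Otherwise, take $\psi$ from (3.1) with $\Gamma=\emptyset$ and $h=\sqrt{rN}$. The field $q=(r-\Lambda)\psi+Q_\infty\xi$ is bounded by $r$ and satisfies

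$$F_1(q)\le C(\Lambda^2+r^2N/h+rh+N\Lambda),$$

which proves the claim.

Divide the $k$ steps into $\lceil4/\varepsilon\rceil$ nearly equal blocks, and apply (5.2) to each. By (5.1), the coefficient of $D_i$ is at most $CN^{-\varepsilon}$. Since $D_0\le F_1(0)\le N^3$, we obtain

$$\|u^k-u_r^*\|^2\le2D_k\le C\Big(1+\frac{rN}kB\Big)\le C\big(N^{1-\varepsilon}\Lambda+N^{4/5}\big)=o(N/\log N).$$

Theorem 3 now shows that $\|u^k-g\|^2\ge cN/\log N$ with probability at least $1/2$. □

## §6. Conclusion

An iterate of the relaxation scheme is an estimator with two parameters, and it can be better than every exact minimizer by a power of the image size. With the parameters of Theorem 1, the scheme acts as a linear diffusion on smooth patches, while the threshold limits the flow across edges. Running it to convergence loses this advantage wherever both partial derivatives are nonzero. For images that are smooth on axis-parallel rectangles, the best worst-case exponent attainable with deterministic parameters is exactly $6/5$.

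These results are asymptotic and do not predict the size of the gain at $N=512$. The choice $t=\tau=1/2$ used in the experiments of [10] lies outside (1.3) and is not covered. For curved edges we have proved a gain by a power of $N$ only away from the edges, and we do not know whether one is possible on the whole image. It would also be useful to choose $r$ and $k$ from the data, and to treat the isotropic model.
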